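\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\WADD}{\mathrm{WADD}}

\begin{document}

\title{Ordering with Look-Back for Exactly Optimal Quickest Change Detection
at a Vanishing Transmission Rate in a Decomposable Graphical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection is studied in a sensor network whose observations
follow a decomposable graphical model (DGM) with $K$ cliques. Ordered
transmissions are known to reproduce the centralized CUSUM test while saving
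about half of the clique transmissions, in the limit of a very large change.
An ordering scheme is proposed that raises exactly the same alarms and, for
every DGM and every CUSUM threshold $b$, uses on average at most $11Ke^{-b/K}$
transmissions per slot before the change. No large change is needed, and the
bound improves exponentially with the Chernoff distance when the change is
large. For all $K\ge2$ and $b\ge2$, some model forces every protocol with the
same alarms to use $Ke^{-b/K}/10$ transmissions per slot. The optimal exponent
of each individual model is also found. If the mean time to false alarm is
$\gamma$, the minimum transmission rate is $\gamma^{-1/\kappa+o(1)}$, where the
effective number of cliques $\kappa\in[1,K]$ has a single-letter formula. For a
Gaussian mean shift, $\kappa$ is the value of a finite-dimensional convex
program, and when $\kappa>1$ the minimum rate is determined up to a constant
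factor.
\end{abstract}

\section{Introduction}

A sensor network that watches for a fault or an intrusion spends nearly all of
its life waiting. Its task is to react promptly once the distribution of the
observations changes, which is the quickest change detection (QCD) problem; see
\cite{halme} for a recent survey. When a fusion center (FC) sees all the data,
the CUSUM test is exactly optimal in Lorden's minimax sense
\cite{lorden,moustakides}. Since sensors have little energy, it is natural to
ask how few transmissions this performance requires.

One line of work gives up exact optimality. Censoring \cite{rago} suppresses
uninformative data and leads to asymptotically optimal QCD procedures
\cite{banerjee}. For independent sensors, Mei \cite{mei05} obtains first-order
optimality when sensors report only large local CUSUM statistics. Fellouris and
Moustakides \cite{fellouris} obtain a bounded loss in delay at a fixed
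communication rate, and first-order optimality at a vanishing rate.

A second line, started by Blum and Sadler \cite{blum}, loses nothing.
Informative sensors transmit first, and the rest are halted once the centralized
decision is certain. For tests between two fixed hypotheses, later schemes use
other orderings and treat energy harvesting or correlated sensors
\cite{gupta1,gupta2}. With the feedback scheme of Adhikary and Mehta
\cite{adhikary}, the average number of transmissions per decision falls to two
as the signal-to-noise ratio grows.

The closest work is that of Chen, Blum and Sadler \cite{chen}, who apply
ordering to QCD in a decomposable graphical model (DGM) with $K$ cliques. Their
main result \cite[Theorem 3]{chen} is that their ordered-CUSUM algorithm saves
at least $(\lceil K/2\rceil-1)(\tau-1)$ of the $K(\tau-1)$ transmissions before
the change time $\tau$. This holds in a limit where the change is so large that
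all clique statistics are negative before $\tau$ with probability tending to
one. Ordered-CUSUM uses at least one transmission in every slot, and all $K$
whenever the CUSUM statistic is positive. Its rate therefore does not vanish,
however rare false alarms are made.

\subsection{Our Contributions}

The FC does not need the value of the CUSUM statistic. It needs only a
certificate that the statistic is below the threshold $b$. We use ordering to
produce this certificate, and we retrieve past values only when it fails. The
results are as follows.
\begin{enumerate}
\item For every DGM, every $b>0$ and every $\tau$, the average number of
transmissions saved is at least $K(\tau-1)(1-11e^{-\Psi(b)/K})$, with no change
in the alarm times (Theorem~\ref{t:main}). Here $\Psi(b)$ is at least the larger
of $b$ and the Chernoff distance between the two distributions. Thus the
fraction saved tends to one, both for large changes and for a fixed change with
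rare false alarms.
\item Over all DGMs with $K$ cliques, the worst-case minimum rate is
$Ke^{-b/K}$ up to absolute constants, uniformly in $K\ge2$ and $b\ge2$
(Theorem~\ref{t:worst}).
\item For each DGM with finite Kullback--Leibler divergences, the minimum rate
is $e^{-b/\kappa+o(b)}$, with $\kappa$ given by \eqref{e:kappa}
(Theorem~\ref{t:exponent}). For a Gaussian mean shift we compute $\kappa$, remove
the $o(b)$ term up to a constant when $\kappa>1$, and find the exact exponent
for large changes as well (Theorem~\ref{t:gauss}).
\end{enumerate}
The converses allow arbitrary messages, timing and feedback.

Two ingredients of the scheme are borrowed. The sum of local CUSUM statistics is
the detection statistic of \cite{mei10}; here it serves only as an upper bound.
Splitting a global threshold into local ones, and polling after a violation, is
standard in distributed monitoring \cite{dilman,keren}.

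\subsection{Problem Formulation}

In slot $n$, the $M$ sensors observe $X_n=(X_{n,1},\dots,X_{n,M})$.
\begin{assumption}\label{a:1}
The $X_n$ are independent, with probability density function (pdf) $f_0$ for
$n<\tau$ and $f_1$ for $n\ge\tau$. The pdfs are known and distinct. Both are
positive on the same product of intervals and vanish outside it.
\end{assumption}

The symbols $\Pr$ and $\E$ refer to the case of no change. Relations between
functions hold almost everywhere (a.e.), and logarithms are natural. Lorden's
problem is to minimize the worst-case average detection delay
\begin{equation}\label{e:lorden}
\WADD(T)=\sup_{\tau\ge1}\operatorname*{ess\,sup}
\E_\tau\big[(T-\tau+1)^+\mid X_1,\dots,X_{\tau-1}\big]
\quad\text{subject to}\quad \E T\ge\gamma .
\end{equation}
Let $\ell=\log(f_1/f_0)$ and $S_{i,n}=\sum_{j=i}^n\ell(X_j)$, with
$S_{n+1,n}=0$. The CUSUM test with threshold $b>0$ stops at
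\begin{equation}
T_b=\inf\Big\{n\ge1:\max_{1\le i\le n}S_{i,n}\ge b\Big\}.
\end{equation}

As in \cite{chen}, the sensors are grouped into $K$ cliques, and each clique
gathers its own observations at no cost. Every message that leaves a clique
counts as one transmission. The \emph{record} is the list of all transmissions so
far, with their senders, times and contents. In a \emph{protocol}, whether and
what a clique transmits at a given moment is a measurable function of its own
observations so far, the record, and a random seed independent of the data.
Each slot contains finitely many transmissions. The broadcasts and alarms of the
FC are functions of the record and the seed. This model includes timers,
censoring and feedback.

We restart the CUSUM test after each alarm, and call a protocol \emph{lossless}
if its alarm times almost surely equal those of the restarted test. Let $N_n$
be the number of transmissions in slots $1,\dots,n$. The average number saved
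before the change, and the minimum transmission rate, are
\begin{equation}
K_s=K(\tau-1)-\E N_{\tau-1},\qquad
R^*(b)=\inf_{\text{lossless}}\ \limsup_{n\to\infty}\frac{\E N_n}{n}.
\end{equation}
A protocol designed for a single run can be repeated, and its rate is then
$\E N_{T_b}/\E T_b$ by the renewal-reward theorem. Lower bounds on $R^*(b)$
therefore apply to this ratio too.

\subsection{Paper Organization}

Section~\ref{s:dgm} recalls DGMs. Section~\ref{s:comp} constructs the clique
statistics. Section~\ref{s:alg} gives the algorithm, its savings and the
converses. Section~\ref{s:num} evaluates the bounds, and
Section~\ref{s:conc} concludes.

\section{Decomposable Graphical Models}\label{s:dgm}

The maximal cliques $\cC_1,\dots,\cC_K$ of a decomposable (chordal) graph on
$\{1,\dots,M\}$ can be numbered so that each separator
$\cS_k=\cC_k\cap(\cC_1\cup\dots\cup\cC_{k-1})$, $k\ge2$, lies in one earlier
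clique \cite{lauritzen}. Put $\cS_1=\emptyset$. A pdf $f$ follows the DGM if
\begin{equation}\label{e:fact}
f(x)=\prod_{k=1}^K f\big(x_{\cC_k\setminus\cS_k}\mid x_{\cS_k}\big).
\end{equation}
We call a real function of $x_{\cC_k}$ a \emph{clique function}. Any positive
pdf that is a product of clique functions satisfies \eqref{e:fact}. To see this,
integrate out the variables in $\cC_K\setminus\cS_K$, which occur in the last
factor only, and use induction on $K$.

\begin{assumption}\label{a:2}
Both $f_0$ and $f_1$ satisfy \eqref{e:fact} for one decomposable graph with
$K\ge2$ cliques.
\end{assumption}
Assumptions~\ref{a:1} and \ref{a:2} are in force throughout. We write $f_{\cC}$
for the marginal of $f$ on $\cC$, and $D(\cdot\|\cdot)$ for Kullback--Leibler
divergence.

\section{Distributed Computation of the Likelihood Ratio with Weighted Cliques}
\label{s:comp}

We first recall some facts about the CUSUM test. Ville's inequality states that
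a nonnegative supermartingale $(\zeta_j)_{j\ge1}$ satisfies
$\Pr(\sup_j\zeta_j\ge y)\le\E\zeta_1/y$. Applied backward in time from slot $n$,
it gives
\begin{equation}\label{e:alarm}
\Pr(\text{CUSUM alarm in slot }n)\le
\Pr\Big(\max_{1\le i\le n}S_{i,n}\ge b\Big)\le e^{-b}.
\end{equation}
If $D(f_0\|f_1)$ and $D(f_1\|f_0)$ are finite, it is classical
\cite{lorden,siegmund} that
\begin{equation}\label{e:arl}
e^b\le\E T_b\le c_0e^b,
\end{equation}
where $c_0$ does not depend on $b$. Thus $b=\log\gamma+O(1)$ when
$\E T_b=\gamma$. The next lemma, a consequence of \cite{moustakides}, shows that
exact optimality forces the alarm time to be $T_b$. It explains why we study
lossless protocols.

\begin{lemma}\label{l:unique}
Suppose that $\ell(X_1)$ has no atoms and $\E T_b=\gamma$. Then every
nonrandomized stopping time $T\ge1$ that solves \eqref{e:lorden} equals $T_b$
almost surely.
\end{lemma}
\begin{IEEEproof}
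Let $\Lambda_0=0$, $\Lambda_n=\max(\Lambda_{n-1},1)e^{\ell(X_n)}$ and
$\Phi_T[\varphi]=\E\sum_{n=0}^{T-1}\varphi(\Lambda_n)$. Two facts are proved in
\cite{moustakides}.
\begin{itemize}
\item[(a)] If $\E T<\infty$, then
$\WADD(T)\ge\Phi_T[\max(z,1)]/\Phi_T[(1-z)^+]$, with equality for $T_b$.
\item[(b)] Among stopping times of mean $\gamma$, $T_b$ minimizes
$\Phi_T[\varphi]$ for every continuous nondecreasing $\varphi$ on $[0,\infty)$.
\end{itemize}
Let $T$ be optimal with $\E T=\gamma$. By (a), and by (b) with
$\varphi=-(1-z)^+$, we have $\Phi_T[\max(z,1)]\le\Phi_{T_b}[\max(z,1)]$. Write
\[
\max(z,1)=\min\{\max(z,1),e^b\}+(z-e^b)^+ .
\]
Applying (b) to the first term gives
$\Phi_T[(z-e^b)^+]\le\Phi_{T_b}[(z-e^b)^+]=0$. Since $\Pr(\Lambda_n=e^b)=0$,
we get $T\le T_b$, and equality of the means gives $T=T_b$.

If instead $\E T>\gamma$, choose $j\ge1$ and $x\in[-\infty,\infty]$ so that
$T'=\min\{T,\,j+\mathbf 1(\ell(X_1)>x)\}$ has mean $\gamma$. Then $T'$ is
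optimal, so $T'=T_b$. This is impossible, because $T'$ is bounded and
$\Pr(T_b>n)\ge\Pr(\ell(X_1)<0)^n>0$ for all $n$.
\end{IEEEproof}

In \cite{chen}, $\ell$ is split among the cliques by sharing out the
log-likelihood ratios of the separators. We allow an arbitrary split and attach
a weight to each clique.

\begin{definition}
A \emph{weighted decomposition} consists of clique functions $L_k(x_{\cC_k})$
with $\sum_kL_k=\ell$, and weights $a_k\ge0$ with total $A=\sum_ka_k>0$, such
that $L_k\le0$ whenever $a_k=0$. It has \emph{margin} $\delta\ge0$ if
\begin{equation}\label{e:margin}
\E\,e^{L_k(X_{1,\cC_k})/a_k}\le e^{-\delta}\qquad\text{whenever }a_k>0 .
\end{equation}
\end{definition}

Our first construction spreads the separation between $f_0$ and $f_1$ evenly
over the cliques. Define
\begin{equation}
\psi(\lambda)=-\log\int f_0^{1-\lambda}f_1^{\lambda},\qquad
\Psi(b)=\max_{0<\lambda\le1}\{\lambda b+\psi(\lambda)\}.
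\end{equation}
The function $\psi$ is continuous on $[0,1]$, positive inside and zero at the
endpoints. Hence the maximum is attained, $\Psi(b)\ge b$, and $\Psi(b)$ is at
least the Chernoff distance $\max_\lambda\psi(\lambda)$.

\begin{lemma}\label{l:chernoff}
For each $\lambda\in(0,1]$ there is a weighted decomposition with all
$a_k=1/\lambda$ and margin $\psi(\lambda)/K$.
\end{lemma}
\begin{IEEEproof}
The pdf $q=e^{\psi(\lambda)}f_0^{1-\lambda}f_1^\lambda$ is a product of clique
functions, so it satisfies \eqref{e:fact}. Put
\[
L_k=\frac1\lambda\left[\log
\frac{q(x_{\cC_k\setminus\cS_k}\mid x_{\cS_k})}
{f_0(x_{\cC_k\setminus\cS_k}\mid x_{\cS_k})}-\frac{\psi(\lambda)}K\right].
\]
Then $\sum_kL_k=\lambda^{-1}[\log(q/f_0)-\psi(\lambda)]=\ell$. Under $f_0$ the
ratio of conditional pdfs has mean one given $x_{\cS_k}$. Thus
$\E e^{\lambda L_k}=e^{-\psi(\lambda)/K}$.
\end{IEEEproof}

For large $b$, the best decomposition will be the one of least total weight.
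Define the \emph{effective number of cliques}
\begin{equation}\label{e:kappa}
\kappa=\sup_q\frac{\E_q\ell}{\max_kD(q_{\cC_k}\|f_{0,\cC_k})},
\end{equation}
where $q$ ranges over the pdfs with $q/f_0$ bounded and
$\E_q\ell=\int q\ell>0$. These pdfs need not follow the DGM. The following
duality is of the same type as the entropic duality for forward-reverse
Brascamp--Lieb inequalities \cite{liu}. We prove the form that we need.

\begin{lemma}\label{l:dual}
If $D(f_0\|f_1)<\infty$, then $\kappa$ is the least total weight of a weighted
decomposition with margin $0$, and this least value is attained. Moreover
$1\le\kappa\le K$.
\end{lemma}
\begin{IEEEproof}
The hypothesis and $\ell^+\le e^\ell$ give $\ell\in L^1(f_0)$. Call a pair
$(g,a)$ \emph{admissible} if either $a>0$ and $\E e^{g/a}\le1$, or $a=0$ and
$g\le0$. By convexity of the exponential, admissible pairs form a convex cone.
This cone contains $(0,a)$ for every $a\ge0$, and its members satisfy
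$\E g^+\le a$.

\emph{Step 1: $\kappa\le A$.} Take a decomposition with margin $0$. Each $L_k$
is integrable, since the positive parts and the sum are. The
Donsker--Varadhan inequality $\E_qg\le D(q\|f)+\log\E_fe^g$, applied on $\cC_k$,
gives $\E_qL_k\le a_kD(q_{\cC_k}\|f_{0,\cC_k})$. Summing over $k$ gives
\begin{equation}\label{e:weak}
\E_q\ell\le A\max_kD(q_{\cC_k}\|f_{0,\cC_k}).
\end{equation}
So $\kappa\le A$, and Lemma~\ref{l:chernoff} with $\lambda=1$ gives
$\kappa\le K$. Conditioning $f_0$ on $\{\ell>0\}$ shows that $\kappa>0$.

\emph{Step 2: a closed convex set.} Let $\cD$ be the set of $g\in L^1(f_0)$ such
that $g\le\sum_kg_k(x_{\cC_k})$ for some admissible pairs $(g_k,a_k)$ with
$\sum_ka_k=\kappa$. It is convex and contains all nonpositive integrable
functions. To show that it is closed, let $g^{(n)}\in\cD$ converge to $g$ in
$L^1$. The corresponding $g_k^{(n)}$ are bounded in $L^1$, because
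$\E(g_k^{(n)})^+\le\kappa$ and
$g_k^{(n)}\ge g^{(n)}-\sum_{j\ne k}(g_j^{(n)})^+$.

By Koml\'os's theorem \cite{komlos}, a sequence bounded in $L^1$ has a
subsequence whose Ces\`aro means, and those of each further subsequence,
converge a.e.\ to an integrable function. We may thus assume that
$g^{(n)}\to g$ a.e., that $a_k^{(n)}\to a_k$, and that the Ces\`aro means
$\bar g_k^{(n)}$ converge a.e.\ to a clique function $g_k$, for every $k$. Then
$g\le\sum_kg_k$. For $a>a_k$ the pair $(\bar g_k^{(n)},a)$ is eventually
admissible, so $\E e^{g_k/a}\le1$ by Fatou's lemma. Letting $a\downarrow a_k$ and
using Fatou's lemma again shows that $(g_k,a_k)$ is admissible, also when
$a_k=0$. Hence $g\in\cD$.

\emph{Step 3: $\ell\in\cD$.} Otherwise the Hahn--Banach theorem gives a bounded
$h$ with $\E[h\ell]>\sup_{g\in\cD}\E[hg]\ge0$. Since $\cD$ contains the
nonpositive functions, $h\ge0$. Normalize $h$ so that $q=hf_0$ is a pdf. For
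each $k$ and $\epsilon\in(0,1)$, the function
\[
g=\kappa\log\big(\epsilon+(1-\epsilon)q_{\cC_k}/f_{0,\cC_k}\big)
\]
lies in $\cD$, and
$\E[hg]\ge\kappa[D(q_{\cC_k}\|f_{0,\cC_k})+\log(1-\epsilon)]$. Therefore
$\E_q\ell>\kappa\max_kD(q_{\cC_k}\|f_{0,\cC_k})$, contradicting
\eqref{e:kappa}.

\emph{Step 4: from an inequality to an identity.} We now have admissible pairs
$(g_k,a_k)$ of total weight $\kappa$ with $\sum_kg_k-\ell\ge0$. By
Assumption~\ref{a:2}, this difference is a sum $\sum_kr_k$ of clique functions.
Let $\phi(x_{\cS_K})$ be the essential infimum of $r_K$ over
$x_{\cC_K\setminus\cS_K}$. These variables occur only in $r_K$, and the support
is a product set. So by Fubini's theorem $\phi$ is finite and
$\sum_{k<K}r_k+\phi\ge0$ a.e. Replace $r_K$ by $r_K-\phi\ge0$, and add $\phi$ to
the function of an earlier clique containing $\cS_K$. Repeating this for
$K-1,\dots,2$ gives $\sum_kg_k-\ell=\sum_kr_k'$ with clique functions
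$r_k'\ge0$. The functions $L_k=g_k-r_k'\le g_k$ form the required decomposition.

Finally, $(\ell,\kappa)$ is a sum of admissible pairs, so
$\E e^{\ell/\kappa}\le1$. Since $e^\ell$ is nonconstant with mean one, Jensen's
inequality forces $\kappa\ge1$.
\end{IEEEproof}

When $D(f_1\|f_0)$ is also finite, the proof of \eqref{e:weak} applies to
$q=f_1$. In particular, $\kappa=K$ for independent, identically distributed
cliques.

\section{Energy-Efficient QCD using Ordering with Look-Back}\label{s:alg}

\subsection{Ordered Transmissions with Look-Back}

Fix a weighted decomposition, and number the slots from the last alarm. Clique
$k$ computes and stores
\begin{equation}\label{e:local}
Y_{0,k}=0,\qquad
Y_{n,k}=Y_{n-1,k}^++L_k(X_{n,\cC_k})
=\max_{1\le i\le n}\sum_{j=i}^nL_k(X_{j,\cC_k}).
\end{equation}
With $Y_n=\sum_kY_{n,k}$, we have for $n\ge1$
\begin{equation}\label{e:dom}
\max_{1\le i\le n}S_{i,n}\le Y_n,\qquad
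\ell(X_n)=\sum_k\big(Y_{n,k}-Y_{n-1,k}^+\big).
\end{equation}
Algorithm~\ref{alg} first tries to certify that $Y_n<b$, hearing the cliques
with the largest $Y_{n,k}/a_k$ first. If that fails, it goes back in time until
the decision is clear.

\begin{algorithm}[ht]
\caption{Look-back CUSUM, slot $n$.}\label{alg}
\begin{algorithmic}[1]
\State Each clique updates \eqref{e:local}. Set $\cU=\{k:a_k>0\}$ and $B=b$.
\While{$\cU\ne\emptyset$}\Comment{ordering}
\State The FC sets the level $v=B/\sum_{k\in\cU}a_k$.
\State Each $k\in\cU$ with $Y_{n,k}\ge a_kv$ transmits $Y_{n,k}$.
\State If no clique transmitted in this round, end the slot with no alarm.
\State Remove the senders from $\cU$ and subtract their values from $B$.
\EndWhile
\For{$i=n,n-1,\dots,0$}\Comment{look-back}
\State The FC requests those of $Y_{i,1},\dots,Y_{i,K}$ that it lacks
(none if $i=0$).
\State The FC computes $Y_i$, and computes $S_{i+1,n}$ from \eqref{e:dom}.
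\State If $S_{i+1,n}\ge b$, raise an alarm, restart, and end the slot.
\State If $Y_i+S_{i+1,n}<b$, end the slot with no alarm.
\EndFor
\end{algorithmic}
\end{algorithm}

Each transmission carries one real number, as in \cite{chen}. The first level
$b/A$ is known in advance. Every later level follows a transmission, and every
request is answered by one. Apart from announcing alarms, the FC thus broadcasts
no more often than the cliques transmit.

\begin{theorem}\label{t:lossless}
For every weighted decomposition, Algorithm~\ref{alg} is lossless and satisfies
$N_n\le Kn$ for all $n$.
\end{theorem}
\begin{IEEEproof}
Cliques of weight zero have $Y_{n,k}\le0$. If a round of ordering is silent,
then $Y_n<(b-B)+v\sum_{k\in\cU}a_k=b$, and the CUSUM test does not stop, by
\eqref{e:dom}.

Look-back ends at $i=0$ at the latest, because $Y_0=0$. An alarm is raised only
when some $S_{i+1,n}\ge b$, so it is a CUSUM alarm. Suppose look-back ends at
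step $i$ with no alarm. Each $S_{j,n}$ with $j>i$ has been found to be below $b$.
For $1\le j\le i$, we have $S_{j,n}\le Y_i+S_{i+1,n}<b$. So the CUSUM test does
not stop either. Finally, each $Y_{i,k}$ is sent at most once.
\end{IEEEproof}

\subsection{Lower Bound on the Transmissions Saved}

\begin{theorem}\label{t:rate}
If the decomposition has margin $\delta\ge0$ and total weight $A>1$, then
Algorithm~\ref{alg} satisfies, for all $n\ge1$ and $b>0$,
\begin{equation}\label{e:rate}
\frac{\E N_n}{n}\le eK\Big(2+\frac A{A-1}\Big)e^{-\delta-b/A}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
In this proof slots are numbered from the very beginning, and sums over $k$ run
over cliques of positive weight. Let $a_kV_{i,k}$ be the statistic
\eqref{e:local} computed without restarts. Then $Y_{i,k}\le a_kV_{i,k}$ and
$Y_i\le U_i:=\sum_ka_kV_{i,k}$. By \eqref{e:margin} and Ville's inequality
applied backward from slot $i$, for all real $t$,
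\begin{equation}\label{e:tailV}
\Pr(V_{i,k}\ge t)\le e^{-\delta-t},\qquad\text{and so}\qquad
\E(V_{i,k}-t)^+\le e^{-\delta-t}.
\end{equation}
Put $Z_i(t)=\sum_ka_k(V_{i,k}-t)^+$, so that $U_i\le At+Z_i(t)$. Markov's
inequality gives the first bound below, and the choice $t=x/A-1$ gives the
second:
\begin{equation}\label{e:tailU}
\Pr(Z_i(t)\ge A)\le e^{-\delta-t},\qquad
\Pr(U_i\ge x)\le e^{1-\delta-x/A}\quad(x\in\mathbb R).
\end{equation}
No independence between cliques is used. We charge each transmission of
$Y_{i,k}$ to slot $i$, whenever it occurs.

\emph{Values sent during slot $i$.} Let $t=b/A-1$ and suppose $Z_i(t)<A$. At
every stage of the ordering,
\[
B=b-\sum_{k\notin\cU}Y_{i,k}\ \ge\ A(t+1)-t\sum_{k\notin\cU}a_k-Z_i(t)
\ >\ t\sum_{k\in\cU}a_k .
\]
So every level exceeds $t$, and only cliques with $V_{i,k}>t$ transmit. A round
that empties $\cU$ would leave $B\le0$, whereas the display gives $B>0$. Hence
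look-back is not entered. In all cases, the number of these values is at most
$\#\{k:V_{i,k}>t\}+K\mathbf 1(Z_i(t)\ge A)$. By \eqref{e:tailV} and
\eqref{e:tailU}, its mean is at most $2Ke^{1-\delta-b/A}$.

\emph{Values sent later.} A look-back in slot $n>i$ reaches slot $i$ only if it
passes step $i+1$, which requires $Y_{i+1}+S_{i+2,n}\ge b$. This implies
$U_{i+1}+H\ge b$, where $H=\sup_{n\ge i+1}S_{i+2,n}\ge0$. The variable $H$ is
independent of $U_{i+1}$, and $\Pr(H\ge x)\le e^{-x}$ by Ville's inequality.
Thus
\[
\Pr(U_{i+1}+H\ge b)\le e^{1-\delta-b/A}\,\E e^{H/A}
\le\frac A{A-1}\,e^{1-\delta-b/A}.
\]
This event costs at most $K$ transmissions in total, since no value is sent
twice. Adding the two contributions and summing over slots proves
\eqref{e:rate}.
\end{IEEEproof}

We can now state the improvement of \cite[Theorem 3]{chen}.

\begin{theorem}\label{t:main}
For every DGM and every $b>0$, there is an explicit weighted decomposition for
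which Algorithm~\ref{alg} has the alarm times of the centralized CUSUM test and,
for every $\tau$,
\begin{equation}\label{e:main}
K_s\ \ge\ K(\tau-1)\big(1-11e^{-\Psi(b)/K}\big).
\end{equation}
In particular, $R^*(b)\le11Ke^{-\Psi(b)/K}\le11Ke^{-b/K}$.
\end{theorem}
\begin{IEEEproof}
Use Lemma~\ref{l:chernoff} with the $\lambda$ that attains $\Psi(b)$. Then
$A=K/\lambda\ge2$ and $\delta+b/A=\Psi(b)/K$. The count $N_{\tau-1}$ depends only
on pre-change data. Apply Theorems~\ref{t:lossless} and \ref{t:rate}, noting that
$4e<11$.
\end{IEEEproof}

The fraction saved also tends to one under the exact hypothesis of
\cite[Theorem 3]{chen}. Run Algorithm~\ref{alg} with the clique statistics of
that paper and $a_k=1$. If all of them are negative in slots $1,\dots,\tau-1$,
nothing is transmitted. By that hypothesis this event has probability tending
to one, so $K_s\to K(\tau-1)$.

The savings are not merely postponed until after the change. Under the
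hypotheses of Theorem~\ref{t:rate}, suppose that a look-back in slot $n\ge\tau$
reaches a slot $i\le\tau-2$. It has passed steps $\tau-1$ and $i+1$, so
$S_{\tau,n}<b\le Y_{i+1}+S_{i+2,n}$. Hence $U_{i+1}+S_{i+2,\tau-1}>0$. This event
involves only pre-change data, and by \eqref{e:tailU} its probability is at most
$e^{1-(\tau-2-i)\psi(1/A)}$. The mean number of pre-change values sent after the
change is thus at most $K+eK/(1-e^{-\psi(1/A)})$, whatever the value of $\tau$.

\subsection{Limits on the Savings of Any Lossless Protocol}

We first show that the order $Ke^{-b/K}$ cannot be improved, whatever the
relative sizes of $K$ and $b$. The proof uses the rectangle property of
communication protocols \cite{kushilevitz}.

\begin{theorem}\label{t:worst}
For all $K\ge2$ and $b\ge2$,
\begin{equation}
\tfrac1{10}Ke^{-b/K}\ \le\ \sup R^*(b)\ \le\ 11Ke^{-b/K},
\end{equation}
where the supremum is over all DGMs with $K$ cliques.
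\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{t:main}. For the lower bound, let $c=b/K+2$ and
$\theta=1-\frac12\log2$. Take $K$ independent sensors, each forming a clique.
Before the change, each observation is exponential with mean one. Its
log-likelihood ratio is $2\min(x,c)-\log(2e^c-1)$, which is properly normalized
because $\E e^{2\min(X_{1,1},c)}=2e^c-1$. Then
\begin{equation}\label{e:force}
\sum_k\min(x_k,c)\ge K(c-\theta)\quad\Longrightarrow\quad\ell(x)\ge b,
\end{equation}
so such an observation forces an alarm.

Fix a lossless protocol and a slot, and condition on the seed and all earlier
observations. For a current observation $x$, let $\cA_k(x)$ be the set of $y$ for
which clique $k$ is silent throughout the slot when $x_k$ is replaced by $y$.
This set does not depend on $x_k$. Let $1-p_k(x)$ be its probability, so that
$p_k$ is the conditional probability that $k$ transmits, given the other
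observations.

Let $J(x)$ be the set of silent cliques. For $k\in J(x)$, the set $\cA_k(x)$
consists of the values with which $k$ stays silent along the record produced by
$x$. By induction over the transmissions, the record is therefore unchanged if
all the $x_k$ with $k\in J(x)$ are replaced at once by points of $\cA_k(x)$.

For a.e.\ $x$, each of these sets has positive probability. Also, for a.e.\ $x$,
the protocol is correct at a.e.\ point of the resulting product set. This follows
from Fubini's theorem, applied to each of the finitely many possible sets
$J(x)$. The essential supremum of $\cA_k(x)$ is at least $\log(1/p_k(x))$. So if
no alarm is raised at $x$, then \eqref{e:force} gives
\[
\sum_{k\in J(x)}\min\{\log(1/p_k(x)),c\}\le K(c-\theta).
\]
If an alarm is raised, the sum is at most $Kc$. Taking expectations, including
over the past, and using \eqref{e:alarm}, we get
\[
\sum_k\E\big[(1-p_k)\min\{\log(1/p_k),c\}\big]\le Kc-K\theta(1-e^{-b}).
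\]
Since $\log y\le y/e$ and $c\le e^{c-1}$, every $p\in[0,1]$ satisfies
\[
(1-p)\min\{\log(1/p),c\}\ge c-(\log(pe^c))^+-pc\ge c-2pe^{c-1}.
\]
The mean number of transmissions in the slot is thus at least
\[
\sum_k\E p_k\ge\frac{\theta(1-e^{-2})}{2e}\,Ke^{-b/K}>\frac1{10}Ke^{-b/K}.
\]
\end{IEEEproof}

We turn to a fixed model. Let $F_m$ be the event that $S_{i,j}\ge b$ for some
$1\le i\le j\le m$. A \emph{cover} is a family of events $\cB_1,\dots,\cB_K$ whose
union contains $F_m$ up to a null set, where $\cB_k$ depends only on
$X_{1,\cC_k},\dots,X_{m,\cC_k}$. Let $\beta_m$ be the infimum of
$\max_k\Pr(\cB_k)$ over all covers.

\begin{lemma}\label{l:block}
For every $m\ge1$, $R^*(b)\ge\beta_m(1-me^{-b})/(2m)$.
\end{lemma}
\begin{IEEEproof}
Fix a lossless protocol and any block of $m$ consecutive slots. Let $\pi$ be the
probability that the block contains a transmission. The seed and the
observations before the block determine whether the FC would raise an alarm in
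the block if no clique transmitted in it. Let $h$ be the probability that it
would. On that event the block contains a transmission or an alarm, so
$h\le\pi+me^{-b}$ by \eqref{e:alarm}.

Now condition on a past for which it would not. Let $\cB_k$ be the event that
clique $k$ would transmit in the block if all other cliques stayed silent. It
depends only on that clique's data in the block, and a transmission occurs
exactly on $\bigcup_k\cB_k$. On $F_m$, shifted to the block, the restarted CUSUM
test raises an alarm in the block. Hence the $\cB_k$ form a cover for almost
every such past, and $\pi\ge(1-h)\beta_m$.

The two inequalities give $2\pi\ge(1+\beta_m)\pi\ge\beta_m(1-me^{-b})$. Summing
over disjoint blocks completes the proof.
\end{IEEEproof}

The probabilities $\Pr(\cB_k)$ involve only clique marginals, so a cover may be
tested against any joint law with nearby marginals. The same idea appears in
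zero-rate distributed hypothesis testing \cite{shalaby}.

\begin{theorem}\label{t:exponent}
Suppose that $D(f_0\|f_1)$ and $D(f_1\|f_0)$ are finite. Then
$R^*(b)=O(e^{-b/\kappa})$ and
\begin{equation}
\lim_{b\to\infty}\frac{-\log R^*(b)}{b}=\frac1\kappa .
\end{equation}
Equivalently, the minimum rate at $\E T_b=\gamma$ is $\gamma^{-1/\kappa+o(1)}$.
\end{theorem}
\begin{IEEEproof}
Take the decomposition of Lemma~\ref{l:dual}. If $\kappa>1$, the upper bound is
Theorem~\ref{t:rate}. If $\kappa=1$, convexity gives
\[
1=\E e^\ell\le\sum_{k:a_k>0}a_k\E e^{L_k/a_k}\le1 .
\]
Equality forces $\ell=L_k/a_k$ for each $k$ of positive weight. One clique can
then run the CUSUM test alone and transmit only its alarms, at a rate of at most
$e^{-b}$.

For the converse, fix $q$ as in \eqref{e:kappa} and $\epsilon>0$. Put
$\Delta=\max_kD(q_{\cC_k}\|f_{0,\cC_k})$ and
$m=\lceil(1+\epsilon)b/\E_q\ell\rceil$. Let $Q$ be the law of $m$ independent
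draws from $q$, and let
\[
G_k=\Big\{\sum_{j=1}^m\log\frac{q_{\cC_k}}{f_{0,\cC_k}}(X_{j,\cC_k})
\le m(\Delta+\epsilon)\Big\}.
\]
By the law of large numbers, $Q(F_m\cap G_1\cap\dots\cap G_K)\ge1/2$ for large
$b$. Since $Q$ is absolutely continuous with respect to $\Pr$, every cover has an
index $k$ with $Q(\cB_k\cap G_k)\ge1/(2K)$. This event depends on clique $k$
alone, so changing measure on that clique gives
$\Pr(\cB_k)\ge e^{-m(\Delta+\epsilon)}/(2K)$. Lemma~\ref{l:block} yields
\[
\limsup_{b\to\infty}\frac{-\log R^*(b)}b
\le\frac{(1+\epsilon)(\Delta+\epsilon)}{\E_q\ell}.
\]
Let $\epsilon\downarrow0$ and optimize over $q$. The statement in terms of
$\gamma$ follows from \eqref{e:arl}.
\end{IEEEproof}

\subsection{Two Gaussian Cases of Interest}

We now revisit the two examples of \cite{chen}.

\begin{example}
Let $f_0=\mathcal N(0,I)$ and $f_1=\mathcal N(0,\Sigma)$, where $\Sigma$ has
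eigenvalues $\sigma_1,\dots,\sigma_M$. Then
$\psi(1/2)=\frac12\sum_j\log\frac{1+\sigma_j}{2\sqrt{\sigma_j}}$. By
Theorem~\ref{t:main}, the fraction saved tends to one as soon as a single
eigenvalue tends to zero or infinity. The result of \cite{chen} asks that every
eigenvalue of every clique covariance matrix be large.
\end{example}

\begin{example}\label{x:mean}
Let $f_0=\mathcal N(0,\Sigma)$ and $f_1=\mathcal N(\mu,\Sigma)$, with
$\Sigma\succ0$ and $\mu\ne0$. Write $\|u\|=(u^\top\Sigma u)^{1/2}$,
$w=\Sigma^{-1}\mu$ and $s=\|w\|$, so that $\ell(x)=w^\top x-s^2/2$. Let
\begin{equation}\label{e:nu}
\nu=\min\Big\{\sum_k\|w_k\|:\ \sum_kw_k=w,\ \
w_k\text{ is supported on }\cC_k\Big\}.
\end{equation}
This is a latent group norm of $w$ in the sense of \cite{obozinski}.
\end{example}

\begin{theorem}\label{t:gauss}
In Example~\ref{x:mean}, $\kappa=\nu^2/s^2$, and the following hold.
\begin{enumerate}
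\item If $\kappa>1$, then $R^*(b)=\Theta(e^{-b/\kappa})=\Theta(\gamma^{-1/\kappa})$
as $b\to\infty$.
\item If $b$, $\Sigma$ and the direction of $\mu$ are fixed, then
$R^*(b)=\exp\{-(1+o(1))s^2/(8\kappa)\}$ as $s\to\infty$.
\end{enumerate}
Algorithm~\ref{alg} attains both rates.
\end{theorem}
\begin{IEEEproof}
Put $\kappa'=\nu^2/s^2$ and $\rho=s^2/\nu$, so that $\rho^2=s^2/\kappa'$. Let
$(w_k)$ attain \eqref{e:nu}. For $\lambda\in(0,1]$, set
\[
L_k=w_k^\top x-\rho\|w_k\|/2,\qquad a_k=\|w_k\|/(\lambda\rho).
\]
The $L_k$ sum to $\ell$. When $a_k>0$, the variable $L_k/a_k$ has law
$\mathcal N(-\lambda\rho^2/2,\lambda^2\rho^2)$ under $f_0$. This is therefore a
weighted decomposition with
\begin{equation}\label{e:gaussdec}
A=\kappa'/\lambda,\qquad\delta=\lambda(1-\lambda)\rho^2/2 .
\end{equation}
The choice $\lambda=1$ gives $\kappa\le\kappa'$ by Lemma~\ref{l:dual}.

For the converse we construct a law with the clique marginals of $f_0$ under
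which the clique statistics move together. Let $\Sigma_{\cC_k}$ be the block of
$\Sigma$ on $\cC_k$. The dual of the norm \eqref{e:nu} is
$\max_k(d_{\cC_k}^\top\Sigma_{\cC_k}^{-1}d_{\cC_k})^{1/2}$. So there is a vector
$d$ with $w^\top d=\nu$ and
$d_{\cC_k}^\top\Sigma_{\cC_k}^{-1}d_{\cC_k}\le1$ for all $k$. It follows that
$\Sigma_{\cC_k}-d_{\cC_k}d_{\cC_k}^\top\succeq0$ and $w_k^\top d\le\|w_k\|$. The
latter inequalities are equalities, because both sides sum to $\nu$.

A symmetric matrix that is specified on the cliques of a chordal graph, and is
positive semidefinite on each of them, has a positive semidefinite completion
\cite{grone}. Hence some $\Gamma\succeq0$ agrees with $\Sigma-dd^\top$ on every
clique. Since $w_k^\top\Gamma w_k=0$ for all $k$, we have $\Gamma w=0$. For
$\epsilon\in(0,1)$, the matrix
\[
\Sigma_\epsilon=(1-\epsilon)(\Gamma+dd^\top)+\epsilon\Sigma
\]
is positive definite and agrees with $\Sigma$ on every clique. Moreover
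$w^\top\Sigma_\epsilon w\to\nu^2$ as $\epsilon\downarrow0$.

Let $Q_\epsilon$ be the law of $m$ independent draws from
$\mathcal N(0,\Sigma_\epsilon)$. Every cover satisfies
$\sum_k\Pr(\cB_k)=\sum_kQ_\epsilon(\cB_k)\ge Q_\epsilon(F_m)$. As
$\epsilon\downarrow0$, the law of $\ell/\kappa'$ under $Q_\epsilon$ tends to
$\mathcal N(-\rho^2/2,\rho^2)$. This is the pre-change law of the log-likelihood
ratio for a scalar shift from $\mathcal N(0,1)$ to $\mathcal N(\rho,1)$. If $T'$
is the CUSUM stopping time of that scalar problem with threshold $b/\kappa'$,
we obtain
\begin{equation}\label{e:scalar}
\beta_m\ge\Pr(T'\le m)/K .
\end{equation}

If $\kappa'=1$, then $\kappa=1$ by Lemma~\ref{l:dual}. If $\kappa'>1$, take
$m=\lceil2\E T'\rceil$, which is $O(e^{b/\kappa'})$ by \eqref{e:arl}. Then
$me^{-b}\to0$, and $\Pr(T'\le m)\ge1/2$ by Markov's inequality.
Lemma~\ref{l:block} gives $R^*(b)=\Omega(e^{-b/\kappa'})$. Comparing with
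Theorem~\ref{t:exponent} gives $\kappa\ge\kappa'$. This proves $\kappa=\kappa'$
and the first claim.

For the second claim, note that $\kappa$ is unchanged when $\mu$ is scaled.
Theorem~\ref{t:rate} and \eqref{e:gaussdec} with $\lambda=1/2$ give
$R^*(b)\le11Ke^{-\rho^2/8}$. Lemma~\ref{l:block} and \eqref{e:scalar} with $m=1$
give, for a standard normal $\xi$,
\[
R^*(b)\ge\frac{1-e^{-b}}{2K}\Pr\Big(\xi\ge\frac\rho2+\frac b{\kappa\rho}\Big)
=e^{-(1+o(1))\rho^2/8}.
\]
Since $\rho^2=s^2/\kappa$, the proof is complete.
\end{IEEEproof}

\section{Numerical Results}\label{s:num}

The numbers in this section are evaluations of the bounds above, not
simulations. For any DGM with two cliques and $b=14$, Theorem~\ref{t:main} gives
fewer than $0.021$ transmissions per slot, however small the change.
Ordered-CUSUM uses at least one.

Next take the chain $\cC_k=\{k,k+1,k+2\}$ with $K=49$ and $M=51$, and let
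$\Sigma=I$ and $\mu=c\mathbf 1$ with $c>0$. Splitting the sensors into $17$
disjoint triples gives $\nu\le17\sqrt3\,c$, and the dual vector
$d=\mathbf 1/\sqrt3$ gives equality. So $\kappa=17$ and $\rho^2=3c^2$. For $b=5$
and $\lambda=1/2$, \eqref{e:rate} and \eqref{e:gaussdec} give the following upper
bounds.
\begin{center}
\begin{tabular}{l|cccc}
$c$ & $3$ & $4$ & $5$ & $6$\\\hline
Transmissions per slot & $12$ & $0.87$ & $0.030$ & $0.00048$
\end{tabular}
\end{center}
For $K=49$, the limiting guarantee of \cite{chen} is $25$ transmissions per slot.

The bound \eqref{e:main} is informative only when $\Psi(b)>K\log11$, and it makes
no claim of an advantage over ordered-CUSUM outside that range. When $b=O(K)$,
Theorem~\ref{t:worst} shows that some models require order $K$ transmissions per
slot under every lossless protocol.

\section{Conclusion}\label{s:conc}

Exactly optimal QCD in a DGM is possible at a transmission rate that decays as a
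power of the mean time to false alarm. The cliques order their local CUSUM
statistics, and the FC looks back only when it cannot rule out an alarm. The
scheme requires the cliques to store past statistics and to receive occasional
broadcasts. Its worst-case rate $Ke^{-b/K}$ is optimal up to absolute constants.
With the best weighted decomposition, its exponent $1/\kappa$ is optimal for each
model with finite divergences and $\kappa>1$, while for $\kappa=1$ a single clique
can run the test. For a Gaussian mean shift with $\kappa>1$, the upper and lower
bounds agree up to a constant factor. For a general fixed model we have matched
only the exponent, and the prefactor remains open.

\end{document}
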